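# Sparse Estimation with a Spike-and-Slab Prior: Fixed Points and Phase Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bernoulli–Gaussian, or spike-and-slab, prior is the standard Bayesian model of a sparse signal. In high-dimensional regression and principal component analysis (PCA), both the optimal error and the error of approximate message passing (AMP) are given by fixed points of a scalar equation. The familiar phase diagrams for this prior rest on a numerical count of those fixed points. We prove the count for all parameter values. Regression has at most three fixed points. Below a critical noise level the optimal error jumps exactly once as samples are added, and AMP is suboptimal on exactly one interval of sampling ratios. At or above that level AMP is always optimal. This establishes the single-crossing hypothesis of Reeves and Pfister for the Bernoulli–Gaussian prior. Sparse PCA has at most four fixed points, in both the spiked Wigner and the spiked covariance model, and the two models share a sharp critical density. Whenever their hard phase exists, it is one interval and ends strictly above the spectral threshold. All of these statements follow from two third-derivative inequalities for the ratio between the Bayes overlap and the overlap of an oracle that knows the support. The proofs use no numerical computation.

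## 1 Introduction

The usual picture of sparse estimation has three phases. With little data no estimator does well, with much data AMP is optimal, and in between lies a hard phase where AMP falls short. For the Bernoulli–Gaussian prior this picture was computed by Krzakala et al. (2012) for compressed sensing and by Lesieur et al. (2015, 2017) for sparse PCA. The variational formulas behind it have since been proved. A variational formula, however, does not say how many transitions it contains. That number depends on the prior, and a mixture of three Gaussians can already violate the usual picture (Reeves and Pfister, 2016).

We determine this number for the Bernoulli–Gaussian prior, where to our knowledge it was known only numerically. The difficulty is that the scalar error has no closed form, and its curvature must be controlled at every density and signal-to-noise ratio.

We make three contributions:

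- We prove two differential inequalities for the Bayes overlap divided by its oracle value. One says that this ratio has negative Schwarzian derivative wherever it is convex.
- For regression, we show that the scalar error has exactly one inflection point as a function of the noise variance. This gives at most three fixed points, one critical noise level, and at most one hard interval.
- For sparse PCA, we show that there are at most three positive fixed points and at most one jump in the optimal error. We characterize when the jump occurs, and show that it always comes with a range where AMP is informative but suboptimal.

## 2 Related work

AMP was introduced by Donoho et al. (2009), and its state evolution was proved by Bayati and Montanari (2011). The first proofs of the replica formula for regression assumed a simple fixed-point structure. Reeves and Pfister (2016) assume a single-crossing property and propose checking it numerically for each prior. Barbier et al. (2020) treat discrete priors under the assumption of at most three stationary points. Barbier et al. (2019) prove the formula without such assumptions, but do not bound the number of transitions. The corresponding formulas for PCA are due to Lelarge and Miolane (2019) and Miolane (2017).

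Work on the shape of these equations has mostly concerned other priors. Deshpande et al. (2015) prove concavity of the overlap for the symmetric binary prior, and Deshpande and Montanari (2014) prove AMP optimal for sufficiently dense Bernoulli signals. Caltagirone et al. (2016) conjecture a fixed-point count for asymmetric two-point priors on numerical grounds, and Liu and Ning (2018) study the associated reconstruction threshold. Chen et al. (2026) count fixed points for phase retrieval, where multiplicity comes from the observation model. Ricci-Tersenghi et al. (2019) classify possible diagrams and describe *hybrid-hard* phases, in which AMP is informative but suboptimal.

These works establish the formulas, or analyze them for other signals. We supply the global analysis for the Bernoulli–Gaussian prior. Our tools are classical: the variance inequality of Brascamp and Lieb (1976), moment comparison by sign changes (Karlin et al., 1961), and the Schwarzian derivative, whose use in one-dimensional dynamics goes back to Singer (1978).

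## 3 Problem setup

Fix $\rho\in(0,1)$. Let $X$ be zero with probability $1-\rho$ and standard normal otherwise. The signal $\mathbf X\in\mathbb R^n$ has independent entries with this law. All noise variables $Z$ are independent and standard normal.

**Scalar channel.** For $Y=\sqrt sX+Z$, define the overlap, and the error at noise variance $a=1/s$, by
$$q(s)=\mathbb E\big[\mathbb E[X\mid Y]^2\big],\qquad \psi(a)=\rho-q(1/a).$$
An oracle that knows whether $X=0$ has overlap $\rho s/(1+s)$. We define the *efficiency* $f$ and its complement $T$ by
$$q(s)=\frac{\rho s}{1+s}f(s),\qquad T(a)=1-f(1/a),\qquad\text{so that}\quad \psi(a)=\rho\,\frac{a+T(a)}{1+a}.\tag{1}$$

**Regression.** We observe $\Phi\mathbf X+\sqrt\Delta\,\mathbf Z$, where $\Delta>0$, the matrix $\Phi\in\mathbb R^{M\times n}$ has independent $N(0,1/n)$ entries, and $M/n\to\alpha$. A *fixed point* is a solution $a>0$ of
$$\alpha=A(a):=\frac{\Delta+\psi(a)}{a}.\tag{2}$$
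After $k$ iterations, Bayes AMP has limiting error $\psi(a_k)$ per coordinate, where $a_1=(\Delta+\rho)/\alpha$ and $a_{k+1}=(\Delta+\psi(a_k))/\alpha$ (Bayati and Montanari, 2011). This sequence decreases to the largest fixed point $a_{\rm AMP}$.

Up to an additive constant, the replica potential is defined by
$$i'(a)=\frac{\alpha-A(a)}{2a}.\tag{3}$$
Let $a_{\rm opt}$ minimize it. The *single-crossing property* says that the graph of $\alpha\mapsto\psi(a_{\rm opt})$, with its jumps filled in, crosses the curve of fixed points at most once. Given this property and a finite fourth moment, the Bayes error per coordinate converges to $\psi(a_{\rm opt})$ at every continuity point (Reeves and Pfister, 2016, Theorem 1).

**Sparse PCA.** In the *Wigner model* we observe $\sqrt{\lambda/n}\,X_iX_j+Z_{ij}$ for $i<j$. In the *covariance model* we observe $\sqrt{\lambda/n}\,X_iW_j+Z_{ij}$ for $i\le n$ and $j\le M$, where the $W_j$ are independent standard normals and $M/n\to\beta$. In the two models, respectively, put
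$$G_\lambda(s)=\frac s\lambda\quad(s\ge0),\qquad G_\lambda(s)=\frac{s}{\lambda(\lambda\beta-s)}\quad(0\le s<\lambda\beta).$$
The spectral thresholds are $\lambda_0=1/\rho^2$ and $\lambda_0=1/(\rho\sqrt\beta)$.

State evolution is the increasing map $s\mapsto G_\lambda^{-1}(q(s))$, and zero is always a fixed point. We write $s_{\rm AMP}$ for the limit of its iterates from an arbitrarily small positive start, which is the standard description of AMP (Lesieur et al., 2017; see also Montanari and Venkataramanan, 2021). Let $s_{\rm opt}$ maximize
$$\Psi_\lambda(s)=\frac12\int_0^s(q-G_\lambda).\tag{4}$$
When the maximizer is unique, the Bayes error per matrix entry converges to $\rho^2-q(s_{\rm opt})^2$ in the Wigner model (Lelarge and Miolane, 2019) and to $\rho-q(s_{\rm opt})s_{\rm opt}/(\lambda\beta)$ in the covariance model (Miolane, 2017).

We call a parameter value *hard* if $a_{\rm AMP}>a_{\rm opt}$ in regression, or $s_{\rm AMP}<s_{\rm opt}$ in PCA, with a unique optimizer.

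## 4 Counting fixed points

### 4.1 The efficiency: two derivative inequalities

We begin with the analytic statement on which everything else rests. All proofs are in the appendices.

**Theorem 1 (Shape of the efficiency).** *For every $\rho\in(0,1)$, the derivatives $f'$ and $T'$ are positive, and the following hold on $(0,\infty)$.*

(a) **In the noise variance.** *If $T''(a)\ge0$, then $T'''(a)<0$.*

(b) **In the signal-to-noise ratio.** *If $f''(s)\ge0$, then $2f'(s)f'''(s)<3f''(s)^2$.*

**Why we divide by the oracle.** Estimating $X$ involves detecting that it is nonzero and then estimating a Gaussian value. The second task contributes the linear-fractional factor $s/(1+s)$. Once that factor is removed, $f'$ is the average of one log-concave function against a gamma density.

The fixed-point equations stay simple under this change. Regression equates $T$ with a quadratic in $a$. The Wigner model equates $f$ with a line in $s$, and the covariance model equates it with a convex linear-fractional function. Third derivatives vanish on quadratics, and the Schwarzian derivative $f'''/f'-\frac32(f''/f')^2$ vanishes on linear-fractional functions. The two parts of the theorem are the comparisons that these families call for.

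### 4.2 Regression: a single jump

**Theorem 2 (Sparse regression).** *For every $\rho\in(0,1)$ there is $a_*>0$ such that $\psi''>0$ on $(0,a_*)$ and $\psi''<0$ on $(a_*,\infty)$. Put $\alpha_c=\psi'(a_*)$ and $\Delta_c=a_*\psi'(a_*)-\psi(a_*)>0$.*

(a) **High noise.** *If $\Delta\ge\Delta_c$, there is one fixed point for every $\alpha$. It is continuous in $\alpha$, and $a_{\rm AMP}=a_{\rm opt}$.*

(b) **Low noise.** *If $0<\Delta<\Delta_c$, there are thresholds*
$$\rho<\alpha_{\rm sp}<\alpha_{\rm IT}<\alpha_{\rm AMP}<\alpha_c.$$
*There are three fixed points for $\alpha\in(\alpha_{\rm sp},\alpha_{\rm AMP})$, two at its endpoints, and one elsewhere. The minimizer $a_{\rm opt}$ is unique and continuous except for one downward jump at $\alpha_{\rm IT}$. The hard values of $\alpha$ are exactly $(\alpha_{\rm IT},\alpha_{\rm AMP}]$. All three thresholds tend to $\alpha_c$ as $\Delta\uparrow\Delta_c$.*

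*In particular, the single-crossing property holds for all $\rho$ and $\Delta$.*

A fixed point is an intersection of $\psi$ with the line $\alpha a-\Delta$. A curve with one inflection meets a line at most three times, and the critical pair $(\alpha_c,\Delta_c)$ describes its tangent at the inflection. Since $\Delta_c>0$, regression has a hard phase at every density when the noise is small enough.

### 4.3 Sparse PCA: a fourth fixed point

**Theorem 3 (Sparse PCA).** *There are a constant $\rho_c\in(0,1)$ and numbers $\beta_c(\rho)\in(0,\infty)$ for $\rho<\rho_c$ with the following properties. Call the Wigner model first order if $\rho<\rho_c$, and the covariance model first order if $\rho<\rho_c$ and $\beta>\beta_c(\rho)$.*

(a) **Continuous regime.** *If the model is not first order, it has no positive fixed point for $\lambda\le\lambda_0$ and exactly one for $\lambda>\lambda_0$. Moreover $s_{\rm AMP}=s_{\rm opt}$, and this value is continuous in $\lambda$.*

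(b) **First-order regime.** *Otherwise there are thresholds $\lambda_{\rm sp}<\lambda_{\rm IT}<\lambda_{\rm AMP}$ with $\lambda_{\rm AMP}>\lambda_0$. There are at most three positive fixed points, and exactly three if and only if*
$$\max\{\lambda_0,\lambda_{\rm sp}\}<\lambda<\lambda_{\rm AMP}.$$
*The maximizer $s_{\rm opt}$ is unique and continuous except for one upward jump at $\lambda_{\rm IT}$. The hard values of $\lambda$ are exactly $(\lambda_{\rm IT},\lambda_{\rm AMP}]$.*

**Why the hard phase outlasts the spectral threshold.** At $\lambda_0$ a weakly informative fixed point branches continuously from zero, and AMP follows this branch until it ends at $\lambda_{\rm AMP}$. Thus $0<s_{\rm AMP}<s_{\rm opt}$ whenever $\max\{\lambda_0,\lambda_{\rm IT}\}<\lambda\le\lambda_{\rm AMP}$. For this prior, every hard phase contains a hybrid-hard phase.

### 4.4 The three models side by side

| Model | Maximum number of fixed points | Hard phase exists if and only if | Hard values |
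|---|---|---|---|
| Regression | 3 | $\Delta<\Delta_c(\rho)$ | $(\alpha_{\rm IT},\alpha_{\rm AMP}]$ |
| Wigner PCA | 4, including zero | $\rho<\rho_c$ | $(\lambda_{\rm IT},\lambda_{\rm AMP}]$ |
| Covariance PCA | 4, including zero | $\rho<\rho_c$ and $\beta>\beta_c(\rho)$ | $(\lambda_{\rm IT},\lambda_{\rm AMP}]$ |

Each maximum is attained. A sufficiently dense signal removes the hard phase from both PCA models, but no density below one removes it from low-noise regression.

## 5 Conclusion

With a Bernoulli–Gaussian prior, the optimal error has at most one jump and the hard phase is at most one interval, in regression and in both PCA models. These facts reduce to two inequalities for one scalar function.

**Implications for computing thresholds.** The proofs identify the inflection point and the three thresholds as unique sign changes of scalar functions on specified intervals. Each can therefore be located by bisection, and no further transition can lie between the points of a numerical grid.

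**Limitations.** The word "hard" refers to AMP, and we prove no lower bound for other algorithms. Fu et al. (2026) give low-degree lower bounds in a related setting. Our argument uses a real, centered Gaussian slab and does not cover group sparsity. It characterizes the critical constants without giving closed forms.

## Appendix A. Notation and gamma averages

Throughout the proofs,
$$a=\frac1s,\quad b=1+a,\quad t=\frac1{1+s}=\frac ab,\quad z=1-t=st,\quad h=\log\frac\rho{1-\rho},\quad x=h+\tfrac12\log t.$$
Let $\sigma(\xi)=1/(1+e^{-\xi})$ and $\tau=1-\sigma$. The functions $g_j=\sigma\tau^j$ satisfy $g_j'=(j+1)g_{j+1}-jg_j$.

Let $\Gamma_k$ be a gamma variable of shape $k$ and unit scale, and put $\langle g\rangle_k=\mathbb E\,g(x+s\Gamma_k)$. For bounded smooth $g$ with bounded derivatives,
$$\langle g\rangle_{k+1}-\langle g\rangle_k=s\langle g'\rangle_{k+1},\qquad \frac{d}{ds}\langle g\rangle_k=k\langle g'\rangle_{k+1}-\frac t2\langle g'\rangle_k.\tag{5}$$
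The first identity is integration by parts. The second uses $dx/ds=-t/2$ and $\mathbb E[\Gamma_kF(\Gamma_k)]=k\,\mathbb EF(\Gamma_{k+1})$.

**Lemma 1 (Derivatives of the efficiency).** *Put $P_j=\langle g_j\rangle_{5/2}$ and $Q_j=\langle g_j\rangle_{7/2}$. Then*
$$f=\langle\sigma\rangle_{3/2},\qquad f'=P_1+zP_2,\qquad f''=\frac t2\,(15Q_2-4P_1-5P_2-3zP_3).$$

*Proof.* The posterior log-odds of $X\ne0$ are $\xi=x+sY^2/(2(1+s))$, and $\mathbb E[X\mid Y]=\sigma(\xi)\sqrt sY/(1+s)$. Given $X\ne0$, the variable $Y^2/(2(1+s))$ has the law of $\Gamma_{1/2}$. Hence
$$q=\mathbb E\big[X\,\mathbb E[X\mid Y]\big]=\rho z\,\mathbb E\big[2\Gamma_{1/2}\,\sigma(x+s\Gamma_{1/2})\big]=\rho z\langle\sigma\rangle_{3/2}.$$
By (5),
$$f'=\tfrac32P_1-\tfrac t2\big(P_1-s(2P_2-P_1)\big)=P_1+zP_2,$$
$$\frac{dP_j}{ds}=\frac5{2s}(Q_j-P_j)-\frac t2\big((j+1)P_{j+1}-jP_j\big).$$
Also $Q_1-P_1=s(2Q_2-Q_1)$, which gives $(Q_1-P_1)/s=t(2Q_2-P_1)$. Since $dz/ds=t^2$,
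$$f''=\tfrac{5t}2(2Q_2-P_1)-\tfrac t2(2P_2-P_1)+\tfrac{5t}2(Q_2-P_2)-\tfrac{tz}2(3P_3-2P_2)+t^2P_2.$$
Collecting terms with $t+z=1$ proves the formula. ∎

In particular $0<f<1$, $f'>0$, and $T'(a)=s^2f'(s)>0$. At the origin, $f(0)=\rho$ and $f'(0)=\rho(1-\rho)$.

## Appendix B. Three variance inequalities

We use the one-dimensional inequality of Brascamp and Lieb (1976). If $v$ has density proportional to $e^{\ell}$ on an interval and $\ell''<0$, then for smooth $F$ of finite variance,
$$\operatorname{Var}F(v)\le\mathbb E\big[F'(v)^2/(-\ell''(v))\big].\tag{6}$$
The next two inequalities are also standard, and we include their short proofs.

**Lemma 2 (Chord comparisons).** *Let $w$ have a positive continuous density on $(0,\infty)$ and finite variance.*

(i) *If the density is $w^{3/2}$ times a log-concave function, then $\operatorname{Var}w\le\frac25(\mathbb Ew)^2$.*

(ii) *If $\varphi$ and $\chi$ are convex, square-integrable functions of $w$, then*
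$$\operatorname{Cov}(\varphi,\chi)\operatorname{Var}w\ge\operatorname{Cov}(\varphi,w)\operatorname{Cov}(\chi,w).$$

*Proof.* (i) Let $D$ be the density minus the gamma density with shape $5/2$ and the same mean. Their log-ratio is concave, so $\{D>0\}$ is an interval. The function $D$ integrates to zero against $1$ and $w$, so unless $D=0$ both endpoints $w_1,w_2$ lie in $(0,\infty)$. Then $\int(w-w_1)(w-w_2)D\le0$. The variance is therefore at most that of the gamma law, which is $\frac25(\mathbb Ew)^2$.

(ii) Let $\tilde\varphi$ be $\varphi$ minus its least-squares affine fit. It is convex and orthogonal to $1$ and $w$. Unless it vanishes, it is negative between two points of $(0,\infty)$ and nonnegative outside them. Subtracting from $\chi$ its chord through those points gives a function with the same weak sign pattern. Thus $\mathbb E[\tilde\varphi\chi]\ge0$, which is the claim. ∎

## Appendix C. Proof of Theorem 1

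### C.1 The inequality in the noise variance

Put $p=aT''/T'$ and $\dot p=a\,dp/da$. Then
$$a^2T'''/T'=\dot p+p^2-p.$$
It suffices to show that $p<1/2$ always, and that $p\ge0$ implies $\dot p<0$.

**An integral representation.** Use the variable $\theta=\log t$, for which $da/d\theta=ab$, $z=1-e^\theta$ and $x=h+\theta/2$. By Lemma 1, $f'$ is a constant multiple of $\int_0^\infty e^{\ell(\theta,v)}dv$, where
$$\ell=\ell_0(\theta,v)+L(\theta,h+\theta/2+v),$$
$$\ell_0=\tfrac52\log a+\tfrac32\log v-av,\qquad L(\theta,\xi)=\log\big(\sigma\tau(1+z\tau)\big).$$
Expectations in this subsection use the density proportional to $e^\ell$. Put $w=av$ and $m=\mathbb Ew$. Since $f'=a^2T'$,
$$\partial_\theta\log f'=b(p+2),\qquad \partial_\theta^2\log f'=b^2\dot p+ab(p+2).\tag{7}$$

**Concavity of $L$.** Differentiation gives
$$L_\theta=-\frac{t\tau}{1+z\tau},\qquad L_{\theta\theta}=L_\theta-L_\theta^2,\qquad L_{\theta\xi}=\frac{t\sigma\tau}{(1+z\tau)^2}.$$
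Because $(\log\sigma\tau)''=-2\sigma\tau$ and $|\tau''|\le\sigma\tau$, we have $L_{\xi\xi}\le-\sigma\tau$. Both diagonal entries of the Hessian are negative, and
$$L_{\theta\theta}L_{\xi\xi}\ge\frac{t\sigma\tau^2}{1+z\tau}\ge L_{\theta\xi}^2.$$
So $L$ is jointly concave, and $\ell-\ell_0$ is jointly concave in $(\theta,v)$.

**First derivative.** The identity $\mathbb E\ell_v=0$ gives $\mathbb EL_\xi=a-\frac32a\,\mathbb E[1/w]$. Also
$$b(p+2)=\mathbb E\ell_\theta=\tfrac52b-bm+\tfrac12\mathbb EL_\xi+\mathbb EL_\theta.$$
Using $L_\theta<0$ and $\mathbb E[1/w]\ge1/m$, we obtain
$$p<\frac{1+t}2-m-\frac{3t}{4m}\le\frac{1+t}2-\sqrt{3t}<\frac12.\tag{8}$$

**Second derivative.** For $\ell_{vv}<0$, define
$$S(\ell)=\ell_{\theta\theta}-\ell_{\theta v}^2/\ell_{vv}=\max_{c\in\mathbb R}\,(\ell_{\theta\theta}+2c\ell_{\theta v}+c^2\ell_{vv}).$$
The last expression shows that adding a concave function cannot increase $S$. By (6),
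$$\partial_\theta^2\log f'=\mathbb E\ell_{\theta\theta}+\operatorname{Var}\ell_\theta\le\mathbb ES(\ell)\le\mathbb ES(\ell_0)=\tfrac52ab-b(a+b)m+\tfrac23b^2\,\mathbb Ew^2.$$
Lemma 2(i) gives $\mathbb Ew^2\le\frac75m^2$. Dividing by $b^2$ and using (7),
$$\dot p\le(\tfrac12-p)t-(1+t)m+\tfrac{14}{15}m^2.$$
If $p\ge0$, then (8) gives $m^2<\frac12(1+t)m-\frac34t$. Hence
$$\dot p<-\tfrac15t-\tfrac8{15}(1+t)m<0.$$
This proves part (a). ∎

### C.2 The Schwarzian inequality

Fix a point where $f''\ge0$. Near it, let $c(s)$ solve $c'=c^2/2$, with $c=f''/f'$ at that point. There
$$(f''-cf')'=f'''-\tfrac32(f'')^2/f',$$
and we must show that this is negative. Put $\gamma=2c/t\ge0$, so that $s\gamma'=z(\gamma+\gamma^2/4)$.

In this subsection $w$ has density proportional to $w^{3/2}e^{-w}g_2(x+sw)$, and $\sigma,\tau$ are evaluated at $\xi=x+sw$. Define
$$m=\mathbb Ew,\qquad \Theta=\mathbb E[1/\tau]+z,\qquad \varphi=5+\frac4\tau+3z\tau+\gamma\Big(\frac1\tau+z\Big).$$
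We have $Q_2=\frac25mP_2$, $P_1=P_2\,\mathbb E[1/\tau]$ and $P_3=P_2\,\mathbb E\tau$. Lemma 1 therefore gives
$$f''-cf'=-\tfrac t2P_2N,\qquad N(s):=\mathbb E[\varphi-6w].$$
At the chosen point $N=0$, and it remains to prove $N'>0$.

**Differentiating $N$.** Regard the expectation as an integral over $\xi>x$. Its density is proportional to $(\xi-x)^{3/2}e^{-(\xi-x)/s}g_2(\xi)$, which vanishes at the moving endpoint. At fixed $\xi$, the operator $s\partial_s$ sends the log-density to $w+3t/(4w)$ plus a constant, and sends $w$ to $t/2-w$. Thus
$$sN'=\operatorname{Cov}\Big(\varphi-6w,\;w+\frac{3t}{4w}\Big)+6m-3t+tz(3\mathbb E\tau+\gamma)+z\Big(\gamma+\frac{\gamma^2}4\Big)\Theta.\tag{9}$$

**Moment relations.** Put
$$r=\tfrac25m,\qquad y=3\mathbb E\tau-2,\qquad u=zy,\qquad \eta=3z\operatorname{Cov}(w,\sigma),\qquad U=\gamma\Theta\ge0.$$
Since $6m=\mathbb E\varphi>9$, we have $r>3/5$. Integration by parts gives
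$$\mathbb E\Big[\chi'(w)+\chi(w)\Big(\frac3{2w}-1+s(3\tau-2)\Big)\Big]=0$$
for each of the following four choices of $\chi$.

First, $\chi=1$ gives $\frac32\mathbb E[1/w]=1-sy$. Hence $sy<1$, that is, $u<t$.

Second, $\chi=w-m$ gives
$$\eta=t\big(1+\tfrac32\operatorname{Cov}(w,1/w)\big)=\tfrac52\big(t(1-r)+ru\big),\qquad 0<\eta<t.\tag{10}$$
The bounds hold because $\sigma$ increases and $1/w$ decreases with $w$.

Third, $\chi=(w-m)^2$ gives $\frac32\mathbb E[(w-m)^2/w]\le(1+2s)\operatorname{Var}w$. Since $\mathbb E[(w-m)^2/w]=-m\operatorname{Cov}(w,1/w)$ and $t(1+2s)=1+z$,
$$-\frac{3t}4\operatorname{Cov}(w,1/w)\le\frac{1+z}{5r}\operatorname{Var}w.\tag{11}$$

Fourth, $\chi=1/\tau=1+e^\xi$ gives
$$s\,\mathbb E[1/\tau]-2s=\mathbb E\Big[\frac1\tau\Big(\frac3{2w}-1\Big)\Big]\le-sy\,\mathbb E[1/\tau],$$
because the two factors in the middle are oppositely monotone. Hence
$$(1+y)\,\mathbb E[1/\tau]\le2.\tag{12}$$

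**Bounding the covariance.** Since $|\tau''|\le\sigma\tau\le e^\xi$, the function $\varphi$ is convex in $w$, and $\varphi-(4-3z)\sigma$ is increasing. Apply Lemma 2(ii) to $\varphi$ and $1/w$, and then use (11):
$$\operatorname{Cov}\Big(\varphi,\;w+\frac{3t}{4w}\Big)\ge\Big(1-\frac{1+z}{5r}\Big)\operatorname{Cov}(\varphi,w)\ge C\eta,\qquad C:=\Big(1-\frac{1+z}{5r}\Big)\frac{4-3z}{3z}>0.$$
We will use
$$3-C\le\tfrac92z\quad\text{if }r\ge\tfrac35,\qquad\qquad 3-C\le4z\quad\text{if }r\ge1.\tag{13}$$
As $C$ increases with $r$, these reduce to $87z^2-74z+16\ge0$ and $63z^2-61z+16\ge0$. Both quadratics have negative discriminant.

Lemma 2(i) gives $6(m-\operatorname{Var}w)\ge15r(1-r)$, and (10) gives $-\frac92t\operatorname{Cov}(w,1/w)-3t=-3\eta$. Substituting in (9),
$$sN'\ge15r(1-r)-(3-C)\eta+tz(2+y)+zU+\frac{z}{4\Theta}U(U+4t).\tag{14}$$
The last three terms are nonnegative.

The equation $N=0$ reads $15r=5+4\mathbb E[1/\tau]+z(2+y)+U$. When $y>0$, put $\kappa=z+u=z(1+y)<1$. Then (12) yields
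$$U\ge15(r-1)+2t+\frac{8u}\kappa-u\ge15(r-1)+2t+\frac{7u}\kappa,\qquad \frac z\Theta\ge\frac\kappa{2+\kappa}.\tag{15}$$

**Case 1: $y\le0$.** By (10), $r<1$ and $\eta\le\frac52(1-r)$. So (14) gives
$$sN'\ge(1-r)\big(15r-\tfrac{15}2\big)>0.$$

**Case 2: $y>0$ and $r\le1$.** Put $d=1-r$. By (10), $ru=\frac25\eta-td$. By (15),
$$U\ge rU\ge-15rd+2tr+7ru=-15rd+2t-9td+\tfrac{14}5\eta.$$
Using (13), (14), $r>3/5$ and $\eta<t$,
$$sN'\ge15rd-\tfrac92z\eta+zU\ge td(15r-9z)+z\big(2t-\tfrac{17}{10}\eta\big)>0.$$

**Case 3: $y>0$ and $r>1$.** Put $\delta=r-1$ and $\omega=z+\delta$, so that $r=\omega+t$. By (10), $u>t\delta/r$. It follows that $\kappa\ge\omega/r$ and $u/\kappa\ge t\delta/\omega$. With $D=4(2r+\omega)$, (15) gives
$$U\ge15\delta+2t+\frac{7t\delta}\omega,\qquad \frac z{4\Theta}\ge\frac\omega D.$$
In (14), use $(3-C)\eta\le4zt$, $tz(2+y)\ge2tz+t^2\delta/r$, and the lower bound on $U$ in the term $zU$. The multiples of $tz$ cancel, leaving
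$$sN'\ge-15\delta(\delta+t)+\frac{t^2\delta}r+\frac{7tz\delta}\omega+\frac{\omega U(U+4t)}D.$$
Multiply by $D=4(2+z+3\delta)$. The negative term has magnitude
$$180\delta^3+(180+120t)\delta^2+(120t^2+180tz)\delta.\tag{16}$$
The three positive terms satisfy
$$\frac{Dt^2\delta}r\ge8t^2\delta,\qquad \frac{7Dtz\delta}\omega=84tz\delta+\frac{56t^2z\delta}\omega,$$
$$\begin{aligned}\omega U(U+4t)&\ge\omega(15\delta+2t)(15\delta+6t)+7t\delta(30\delta+8t)+49t^2\delta^2/\omega\\&\ge225\delta^3+(225+105t)\delta^2+(68t^2+120tz)\delta+49t^2\delta^2/\omega.\end{aligned}$$
Since $56z+49\delta\ge49\omega$, their sum is at least
$$225\delta^3+(225+105t)\delta^2+(125t^2+204tz)\delta.$$
This exceeds (16), because $t<1$. Thus $N'>0$ in every case, which proves part (b). ∎

## Appendix D. Proof of Theorem 2

### D.1 One inflection point

By (1), $\psi''=\rho\,\Omega/b^3$, where
$$\Omega=b^2T''-2bT'-2(1-T),\qquad \Omega'=b^2T'''.$$
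At a zero of $\Omega$ we have $T''>0$, since $T'>0$ and $T<1$. Theorem 1(a) then gives $\Omega'<0$. So $\psi''$ has at most one zero, where it passes from positive to negative.

To see that both signs occur, write $T=\mathbb E\,\tau(x+\Gamma_{3/2}/a)$. For small $a$ we have $x\le-1$, so
$$\tfrac12\,\mathbb P(\Gamma_{3/2}\le a)\le T\le\frac2{\sqrt\pi}\,a^{3/2}\int_0^\infty v^{1/2}\tau(x+v)\,dv=O\big(a^{3/2}|\log a|^{3/2}\big).$$
The left side is of order $a^{3/2}$. Therefore $\psi-\rho a=\rho(T-a^2)/b$ is positive for small $a$, and it is $o(a)$. (The limit $\psi/a\to\rho$ is the MMSE dimension of Wu and Verdú, 2011.) A concave function cannot lie above its tangent at zero, so $\psi$ is not concave throughout. It is bounded and strictly increasing, so it is not convex throughout either. This proves the existence of $a_*$, and convexity near zero gives $\psi'(0+)=\rho$.

### D.2 The fixed points

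Let $J=a\psi'-\psi$. Then $J'=a\psi''$ and $J(0+)=0$. For large $a$, concavity gives $0\le a\psi'(a)\le2(\psi(a)-\psi(a/2))\to0$. Hence $J$ increases strictly to $\Delta_c$ at $a_*$, and then decreases strictly to $-\rho$. By (2),
$$A'=(J-\Delta)/a^2,\qquad A(0+)=\infty,\qquad A(\infty)=0.$$

If $\Delta\ge\Delta_c$, then $A$ is a decreasing bijection of $(0,\infty)$. By (3), the unique fixed point minimizes $i$. This proves (a).

If $\Delta<\Delta_c$, then $J=\Delta$ at exactly two points $a_-<a_*<a_+$. The function $A$ decreases up to $a_-$, increases up to $a_+$, and then decreases. Set
$$\alpha_{\rm sp}=A(a_-)=\psi'(a_-),\qquad \alpha_{\rm AMP}=A(a_+)=\psi'(a_+).$$
This gives the count of fixed points and $\rho<\alpha_{\rm sp}<\alpha_{\rm AMP}<\alpha_c$. As $\Delta\uparrow\Delta_c$, both $a_\pm$ tend to $a_*$, so both thresholds tend to $\alpha_c$.

### D.3 The jump

For $\alpha\in[\alpha_{\rm sp},\alpha_{\rm AMP}]$, let $a_{\rm lo}\le a_-$ and $a_{\rm hi}\ge a_+$ be the extreme fixed points. By (3), they are the only candidates for the minimum of $i$. The difference
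$$i(a_{\rm hi})-i(a_{\rm lo})=\int_{a_{\rm lo}}^{a_{\rm hi}}\frac{\alpha-A(a)}{2a}\,da$$
is negative at $\alpha_{\rm sp}$ and positive at $\alpha_{\rm AMP}$, because the integrand has that sign throughout. The integrand vanishes at both limits, so the derivative in $\alpha$ is $\frac12\log(a_{\rm hi}/a_{\rm lo})>0$. The difference therefore has a unique zero $\alpha_{\rm IT}$.

The minimizer follows the upper branch for $\alpha<\alpha_{\rm IT}$ and the lower branch for $\alpha>\alpha_{\rm IT}$. The largest fixed point follows the upper branch up to and including $\alpha_{\rm AMP}$. This proves (b).

Finally, the graph of $\psi(a_{\rm opt})$ lies on the curve of fixed points except along this one jump. Along the jump, $A-\alpha_{\rm IT}$ changes sign exactly once. This is the single-crossing property. ∎

## Appendix E. Proof of Theorem 3

Let
$$V(s)=\frac s{q(s)}=\frac{1+s}{\rho f(s)}.$$
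Each $s>0$ is a fixed point for exactly one value $\lambda=\Lambda(s)$. In the Wigner model $\Lambda=V$. In the covariance model $\Lambda$ is the positive root of
$$\beta\Lambda^2-s\Lambda=V.\tag{17}$$
In both models $\Lambda(0)=\lambda_0$ and $\Lambda(\infty)=\infty$. On the domain of $G_\lambda$, the difference $q(s)-G_\lambda(s)$ has the sign of $\lambda-\Lambda(s)$ for $s>0$.

Call $\Lambda$ *folded* if there are $0<s_-<s_+<\infty$ such that it is strictly decreasing on $[s_-,s_+]$ and strictly increasing on each side. We show that $\Lambda$ is folded in the first-order regime and strictly increasing otherwise.

### E.1 The Wigner model

The derivative $V'$ has the sign of $H=f-(1+s)f'$. We have $H(0)=\rho^2>0$ and $H'=-(1+s)f''$. By Theorem 1(b), $f'''<0$ at every zero of $f''$. Hence $H$ is strictly decreasing and then strictly increasing, where one of the pieces may be empty. Since $V$ is unbounded, $H$ is positive at arbitrarily large $s$. So $V$ is folded if $H$ takes a negative value, and strictly increasing otherwise.

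It remains to identify the densities for which $H$ takes a negative value. By (5), $f=\langle\sigma-s\sigma\tau\rangle_{5/2}$, so
$$-tH=f'-tf=\langle K\rangle_{5/2},\qquad K=\sigma\big((1+z)\tau+z\tau^2-t\big).$$
For fixed $s>0$, the function $K$ does not depend on $\rho$. It is positive to the left of some $\xi_0$ and negative to the right.

Suppose its average is positive at offset $x$, which forces $x<\xi_0$. Lowering $\rho$ replaces $x$ by some $\tilde x<x$. The gamma density is log-concave, so the ratio of the densities of $x+s\Gamma_{5/2}$ and $\tilde x+s\Gamma_{5/2}$ is nondecreasing on $(\tilde x,\infty)$. If $c_0>0$ is its value at $\xi_0$, then
$$0<\mathbb EK(x+s\Gamma_{5/2})\le c_0\,\mathbb EK(\tilde x+s\Gamma_{5/2}).$$
Thus the set of densities for which $V$ is folded is closed under lowering $\rho$. It is open by continuity.

This set contains all small $\rho$. Indeed, $f(\rho^{-1/2})\to1$ as $\rho\to0$, so $V(\rho^{-1/2})\sim\rho^{-3/2}$, which is less than $V(0)=\rho^{-2}$. It excludes all $\rho$ close to one. To see this, note that $\sigma\tau(1+\tau)=e^{-\xi}\sigma^2(2-\sigma)\le e^{-\xi}$, so
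$$f'\le\mathbb E\,e^{-x-s\Gamma_{5/2}}=\frac{1-\rho}\rho\,t^2.$$
If $1-\rho\le\rho^2$, this is at most $t\rho\le tf$, and $H\ge0$. The set is therefore an interval $(0,\rho_c)$ with $0<\rho_c<1$.

### E.2 The covariance model

Differentiating (17) gives $(2\beta\Lambda-s)\Lambda'=\Lambda+V'$, where $2\beta\Lambda-s>0$. So $\Lambda'>0$ wherever $V'\ge0$. This settles the case $\rho\ge\rho_c$.

Let $\rho<\rho_c$, and consider the bounded interval on which $V'<0$. Comparing $-V'$ with the positive root of (17) shows that $\Lambda'$ has the sign of $R-\beta$ there, where
$$R=\frac{V-sV'}{(V')^2},\qquad R'=-\frac{(2V-sV')\,V''}{(V')^3}.$$
The function $R$ is positive and tends to infinity at both ends of the interval. Its derivative has the sign of $V''$.

Since $fV$ is affine, its second and third derivatives vanish. At a point of the interval where $V''=0$, this gives
$$f''V+2f'V'=0,\qquad f'''V+3f''V'+fV'''=0.$$
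The first equation shows that $f''>0$. Eliminating $V'$ and applying Theorem 1(b),
$$fV'''=-V\Big(f'''-\frac{3(f'')^2}{2f'}\Big)>0.$$
So $V''$ has at most one zero in the interval, and $R$ strictly decreases and then strictly increases. Let $\beta_c(\rho)$ be its minimum. Then $\Lambda$ is folded for $\beta>\beta_c(\rho)$ and strictly increasing otherwise.

### E.3 The thresholds

If $\Lambda$ is strictly increasing, part (a) follows from the sign of $\lambda-\Lambda(s)$. This sign gives both the direction of state evolution and the sign of $\Psi_\lambda'$.

If $\Lambda$ is folded, put $\lambda_{\rm AMP}=\Lambda(s_-)>\lambda_0$ and $\lambda_{\rm sp}=\Lambda(s_+)$. The count of positive fixed points is immediate. Define two continuous branches:

- $s_{\rm lo}=0$ for $\lambda\le\lambda_0$, and $s_{\rm lo}$ is the fixed point in $(0,s_-]$ for $\lambda_0<\lambda\le\lambda_{\rm AMP}$.
- $s_{\rm hi}$ is the fixed point in $[s_+,\infty)$ for $\lambda\ge\lambda_{\rm sp}$.

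By monotonicity of state evolution, $s_{\rm AMP}=s_{\rm lo}$ for $\lambda\le\lambda_{\rm AMP}$, and $s_{\rm AMP}=s_{\rm hi}$ afterward.

These branches are the only candidates for the maximum of (4). On $[\lambda_{\rm sp},\lambda_{\rm AMP}]$, where both exist, consider
$$\Psi_\lambda(s_{\rm hi})-\Psi_\lambda(s_{\rm lo})=\frac12\int_{s_{\rm lo}}^{s_{\rm hi}}(q-G_\lambda).$$
Between the limits, the integrand is negative at $\lambda_{\rm sp}$ and positive at $\lambda_{\rm AMP}$. It vanishes at both limits for every $\lambda$, and $\partial_\lambda G_\lambda(s)<0$ for $s>0$. The difference is therefore continuous and strictly increasing, with a unique zero $\lambda_{\rm IT}\in(\lambda_{\rm sp},\lambda_{\rm AMP})$.

Hence $s_{\rm opt}=s_{\rm lo}$ below $\lambda_{\rm IT}$ and $s_{\rm opt}=s_{\rm hi}$ above it. Comparing with $s_{\rm AMP}$ proves part (b). ∎
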